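# A SHARP COMPUTATIONAL THRESHOLD FOR COMMUNITY EXTRACTION WITH A GENERAL CORE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Community extraction separates the structured core of a network from background nodes that link indiscriminately. The signal strength that efficient methods need is known when the core is one homogeneous community. We determine it when a core of $k$ out of $n$ nodes follows any bounded kernel. This covers any number of interacting communities, as well as mixed membership, degree correction and latent geometry within the core. The answer is an index $\Lambda$ computed from a nonlinear recursion. If $\Lambda>1$, a single almost linear time algorithm, given only the background density, extracts all but a vanishing fraction of the core and admits no background node. For block models the extraction is exact. If $\Lambda<1$, no polynomial of degree up to $ck^2/n$ improves asymptotically on the trivial estimator. For regular cores, $\Lambda$ has a closed form whose two extremes are the $1/\mathrm e$ threshold and the Kesten–Stigum threshold. Between these extremes, extraction is possible strictly below both.

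**Key words and phrases:** background nodes, community extraction, computational threshold, low-degree polynomials, stochastic block model.

## 1. Introduction

In many networks only a minority of the nodes belong to communities. Zhao et al. (2011) proposed to extract these nodes, which we call the core, and to leave the others as background. Wilson et al. (2017) carried the idea to multilayer networks, and Miao and Li (2023) gave spectral methods for cores without block structure. Yuan et al. (2025) studied a stochastic block model with $K-1$ communities, in which a background node links to every other node with the same probability $q$. For $K=2$ they found the minimax risk and attained it in polynomial time, under a diverging signal-to-noise ratio. They left $K>2$ open.

This leads to a basic question for large networks: which cores can be extracted efficiently? For one community of size $k=o(n)$ and internal probability $p$, the answer depends on $\lambda=k^2(p-q)^2/\{nq(1-q)\}$. Belief propagation succeeds when $\lambda>1/\mathrm e$ (Deshpande and Montanari, 2015; Montanari, 2015; Hajek et al., 2018). Sohn and Wein (2025), sharpening Schramm and Wein (2022), showed that low-degree polynomials fail when $\lambda<1/\mathrm e$. For communities of linear size with equal expected degrees, the corresponding role is played by the spectral threshold of Kesten and Stigum (Decelle et al., 2011; Abbe and Sandon, 2018).

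Recent work treats tests for the number of planted communities (Skeja et al., 2026), recovery of a general planted subgraph (Huleihel, 2026), and the low-degree optimality of message passing in rank-one models (Li, 2026; Fu et al., 2026). To our knowledge, the sharp threshold was unknown even for two small communities that interact.

In this paper we find the threshold for every bounded kernel. Suppose, for example, that all core nodes have the same normalized excess degree $\bar w$, and that the kernel has operator norm $\theta$. Then the threshold is

$$\theta^2\exp(\bar w^2/\theta^2)=1. \tag{1.1}$$

One community has $\bar w^2=\theta^2=\lambda$, which gives $1/\mathrm e$. A core with no excess degree gives the Kesten–Stigum threshold $\theta=1$. In between, there are extractable cores with both $\bar w^2<1/\mathrm e$ and $\theta<1$.

Three difficulties are absent for one community. First, local message passing can stall at a fixed point that is unstable only in directions it never explores. We therefore run a spectral method on paths that carry trees, and restore independence between its steps through small sets of held-out nodes. Second, this method may see only part of the core, so a further stage must spread to the rest without knowing the kernel. Finally, the lower bound involves graph sums with signed weights, where taking absolute values loses the constant. An entropy inequality shows that the same operator controls both the algorithm and these sums.

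Several ingredients are borrowed. Obtaining spectral methods by linearizing belief propagation is due to Krzakala et al. (2013). Color coding (Alon et al., 1995) was applied to self-avoiding walks by Hopkins and Steurer (2017) and to signed tree counts by Mao et al. (2024). Our lower bound starts from the dual certificate of Sohn and Wein (2025) and uses the decomposition of connected graphs of Wright (1977) and Janson et al. (1993).

Section 2 gives the model and the algorithms, and Section 3 states the theoretical results. Section 4 evaluates the threshold for specific cores, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Algorithms for community extraction

### 2.1 Notation

We write $|\cdot|$ for the norm of a vector or of a function in $L^2[0,1]$, for the size of a set, and for the number of edges of a graph. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $s_l(\cdot)$ is the $l$th singular value. Kernels are identified with their integral operators. For a graph $H$ with roots, $\mathrm{aut}(H)$ counts the automorphisms that fix each root. Positive constants $C$ and $c$ do not depend on $n$ and may change between lines. Throughout, $m=\lceil\log n\rceil$ and $J=\lceil\log\log n\rceil$.

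### 2.2 A kernel model for community extraction

Let $w$ be a bounded, symmetric, measurable function on $[0,1]^2$, with integral operator $W$. The nodes have independent labels $x_i$. With probability $\beta=k/n$, node $i$ is a core node and $x_i$ is uniform on $[0,1]$. Otherwise it is a background node, and we set $x_i=*$ and $w(*,\cdot)=w(\cdot,*)=0$. Given the labels, the edges are independent, with

$$\mathbb P(A_{ij}=1\mid x)=q+\frac{\sigma}{k}\,w(x_i,x_j),\qquad \sigma^2=nq(1-q). \tag{2.1}$$

The block model of Yuan et al. (2025), with random labels, is the case in which $w$ is a step function with values $k(P_{ab}-q)/\sigma$. We impose no sign or assortativity condition on $w$. The factor $\sigma/k$ places the model at the scale where the transition occurs.

Let $Y_{ij}=(A_{ij}-q)/\sigma$ for $i\ne j$, and $Y_{ii}=0$. For $i\neq j$,

$$\mathbb E(Y_{ij}\mid x)=\frac{w(x_i,x_j)}{k},\qquad \mathbb E(Y_{ij}^2\mid x)=\frac1n+\frac{(1-2q)\,w(x_i,x_j)}{k\sigma}. \tag{2.2}$$

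### 2.3 Extraction algorithm

Let $f$ be a unit vector indexed by a set of nodes that excludes $v$. We say that $v$ *passes* $f$ if, for some $\kappa\in\{1,2^{-1},\dots,2^{-2m}\}$,

$$\Big|\sum_j Y_{vj}f_j\,\mathbb I\{|f_j|\le\kappa\}\Big|\ \ge\ m^2\big(n^{-1/2}+\kappa/\sigma\big). \tag{2.3}$$

The algorithm runs over a short list of *admissible templates*, defined in Section 2.4.

**Algorithm 1 (extraction).**

**Input:** The adjacency matrix $A$ and the background density $q$.

**Output:** A set $\hat S$ of nodes.

Split the nodes into $m^2$ groups whose sizes differ by at most one. For each cyclic shift of the groups, name the first $3m$ of them $V_1,\dots,V_m$, $V_1',\dots,V_m'$, $D_1,\dots,D_m$, and let $U$ be the union of the others. For each shift and each admissible template, do the following.

1. *(Initialization)* Run Algorithm 2. Its output is the current family of unit vectors.
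2. *(Propagation)* For $h=1,\dots,m$, let $R_h$ be the set of nodes in $D_h$ that pass some current vector. Then replace the current family by the leading $\min(m,|R_h|)$ left singular vectors of the submatrix $Y_{R_h,V_h'}$.

Return the union $\hat S$ of all the sets $R_h$.

Exact singular vectors are unnecessary. The proofs use only that the projection $\Pi$ onto the new family satisfies

$$\|(I-\Pi)Y_{R_h,V_h'}\|\le\{1+O(m^{-4})\}\,s_{m+1}(Y_{R_h,V_h'}). \tag{2.4}$$

Randomized subspace iteration achieves this in $m^5$ steps, with probability $1-O(1/n)$ (Halko et al., 2011, Section 9).

### 2.4 Initialization algorithm

A *chain* of length $\ell\ge2$ is a path with $\ell$ edges, with a rooted tree attached at each interior vertex. The trees may be single vertices. The two ends of the path are the ordered roots of the chain. For a chain $\tau$, let $t_\tau(x,y)$ be the integral of $\prod_{uv\in\tau}w(x_u,x_v)$ over the non-root labels in $[0,1]$, with the roots labeled $x$ and $y$. Define $t_T(x)$ in the same way for a rooted tree $T$.

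A *template* $a$ assigns rational coefficients $a_\tau$ to finitely many chains of one common length, subject to $\sum_\tau a_\tau^2\,\mathrm{aut}(\tau)\le1$. Its operator is $\mu_a=\sum_\tau a_\tau t_\tau$. Fix an enumeration of all templates. A template is *admissible* if it is among the first $J$ and has at most $J$ chains, each with at most $J$ edges. Every template is admissible for large $n$.

Reversing the chains gives a template $a^*$ with operator $\mu_a^*$. Two templates are multiplied by joining their chains end to end and multiplying coefficients. Distinct pairs give distinct chains, and $\mathrm{aut}$ is multiplicative. Hence the product is a template, and its operator is the product of the two operators.

**Algorithm 2 (initialization).**

**Input:** The matrix $Y$, the sets $U,V_1,\dots,V_m$ and a template $a$.

**Output:** At most $m$ orthonormal vectors in $\mathbb R^U$.

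1. Let $b=(a^*a)^J$, and let $L$ be the largest number of edges in its chains. Draw $\lceil \mathrm e^{L+1}\rceil$ independent uniform colorings of $U$ with $L+1$ colors. For an injection $\varphi$ of a chain into $U$, let $\omega(\varphi)$ be the fraction of colorings that give its vertices distinct colors, divided by the expectation of that fraction.
2. Define the $U\times U$ matrix
$$F_{ij}=\sum_\tau b_\tau\Big(\frac n{|U|}\Big)^{|\tau|+1}\sum_\varphi\omega(\varphi)\prod_{uv\in\tau}Y_{\varphi(u)\varphi(v)},$$
where $\varphi$ runs over the injections that send the roots to $i$ and $j$.
3. For $s=1,\dots,m$, let $G_s$ be $Y_{U,V_s}Y_{V_s,U}$ with its diagonal set to zero.
4. Draw a standard Gaussian $|U|\times m$ matrix $Z$. Return an orthonormal basis of the column space of $(FG_m)\cdots(FG_1)Z$.

The matrices $F$ and $G_s$ are only applied to vectors and are never formed. Neither algorithm uses $w$, $k$ or the number of communities.

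## 3. Theoretical guarantee of algorithms

### 3.1 Parameter space and signal index

**Assumption 1.** *The kernel $w$ is fixed, the probabilities in (2.1) lie in $[0,1]$, and $q\le1/2$. For some fixed $\varepsilon>0$, we have $n^\varepsilon\le k\le n^{1-\varepsilon}$ and $nq\ge n^\varepsilon$.*

This includes sparse networks in which the core probabilities are of larger order than $q$.

For $z>0$, define kernels by $\rho_0\equiv1$ and

$$\rho_{j+1}(x,x')=\exp\Big\{z\iint w(x,y)\,\rho_j(y,y')\,w(y',x')\,dy\,dy'\Big\}. \tag{3.1}$$

Let $r_j(z)$ be the norm of the self-adjoint operator on $L^2([0,1]^2)$ with kernel

$$S_j\{(x,x'),(y,y')\}=z\,\rho_j(x,x')^{1/2}\,w(x,y)\,w(x',y')\,\rho_j(y,y')^{1/2}.$$

The *signal index* of $w$ is

$$\Lambda(w)=1\big/\sup\{z>0:\ r_j(z)\le1\text{ for all }j\}. \tag{3.2}$$

**Remark 1.** Recursion (3.1) is the small-core limit of the state evolution of belief propagation (Montanari, 2015; Lesieur et al., 2017). For a block model it acts on $(K-1)\times(K-1)$ matrices. The number $r_0(1)=\|W\|^2$ is the Kesten–Stigum ratio, and $r_j(1)$ is that ratio after $j$ rounds of message passing. Directly from the definition, $\Lambda(tw)=t^2\Lambda(w)$ and $\|W\|^2\le\Lambda(w)\le\mathrm e\|w\|_\infty^2$.

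A *component* is a set $\mathcal C\subseteq[0,1]$ of positive measure such that $w=0$ almost everywhere on $\mathcal C\times\mathcal C^c$, and which is minimal with these properties up to null sets. In a block model, components are the connected groups of communities, where $a$ and $b$ are joined if $P_{ab}\ne q$. Let $w_{\mathcal C}=w\,\mathbb I_{\mathcal C\times\mathcal C}$ and $S_{\mathcal C}=\{i:x_i\in\mathcal C\}$.

### 3.2 The threshold

We begin with the guarantee for Algorithm 1.

**Theorem 1.** *Algorithm 1 uses $(n+|E|)\,n^{o(1)}$ arithmetic operations, where $E$ is the edge set.*

*(i) With probability $1-n^{-\omega(1)}$, the set $\hat S$ contains no background node. This holds for any graph on the core, provided the pairs that contain a background node are independent $\mathrm{Bern}(q)$ variables, independent of that graph.*

*(ii) Under Assumption 1, if $\mathcal C$ is a component with $\Lambda(w_{\mathcal C})>1$, then $\mathbb E|S_{\mathcal C}\setminus\hat S|=o(k)$.*

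*(iii) If, in addition, $w$ is a step function, then $\mathbb P(S_{\mathcal C}\subseteq\hat S)\to1$.*

Next we show that low-degree polynomials fail on the other side of the same boundary.

**Theorem 2.** *Suppose that Assumption 1 holds and $k^2/n\to\infty$. Let $\mathcal C$ be a component with $\Lambda(w_{\mathcal C})<1$, and let $\xi=\mathbb I\{1\in S_{\mathcal C}\}$. There is a constant $c>0$ such that, uniformly over polynomials $f$ in the entries of $A$ of degree at most $ck^2/n$,*

$$\{\mathbb E(f\xi)\}^2\le\{\mathrm e+o(1)\}\,\beta^2\,\mathbb Ef^2 .$$

*Consequently, $\mathbb E(f-\xi)^2\ge\{1-O(\beta)\}\,\mathbb E\xi^2$.*

**Remark 2.** The polynomial may depend on all the parameters, yet it does asymptotically no better than declaring the node to be background. Degree $D$ is commonly used as a proxy for running time $\exp(D)$, up to logarithmic factors in the exponent. Theorem 2 is thus evidence of hardness of the same kind as that available for one community. It is not a lower bound against all algorithms.

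For block models, Theorem 1 also leads to the community labels.

**Corollary 1.** *Under Assumption 1, consider a block model with any fixed number $K-1$ of communities, whose rows in $w$ are distinct and nonzero. Suppose that every component has index above one. Then $\hat S$ equals the core with probability tending to one. Moreover, constant-factor approximate $(K-1)$-means, applied to the rows of the best rank-$(K-1)$ approximation of $Y_{\hat S,\hat S}$, misclassifies $o_{\mathbb P}(k)$ nodes.*

**Remark 3.** For $K=2$ we have $\Lambda=\mathrm e\lambda$. In the range of $k$ considered here, Assumption 1 of Yuan et al. (2025) requires $\Lambda/\log n\to\infty$. Corollary 1 gives exact extraction as soon as $\Lambda>1$, for every $K$.

### 3.3 Consistency of the initialization

For a set $D$ of nodes, define $\Xi_D:L^2[0,1]\to\mathbb R^D$ through its adjoint,

$$(\Xi_D^*f)(x)=k^{-1/2}\sum_{j\in D}w(x,x_j)f_j .$$

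For a new node $v$, the statistic $\sum_jY_{vj}f_j$ has mean $k^{-1/2}(\Xi_D^*f)(x_v)$. Thus $\Xi_D^*f$ measures the signal carried by $f$.

**Theorem 3.** *Under the conditions of Theorem 1(ii), there are a template and a nonzero function $\psi$ in the range of $W$, vanishing outside $\mathcal C$, with the following property. With probability $1-O(m^{-3})$, the span of the output of Algorithm 2 contains a vector $f$ with*

$$|f|\le n^{\varepsilon/20}\quad\text{and}\quad|\Xi_U^*f-\psi|=o(1).$$

*Neither the template nor $\psi$ depends on $n$.*

## 4. Application to specific cores

**Proposition 1.** *Let $W\neq0$.*

*(i) If $\int w(x,y)\,dy=\bar w$ for all $x$, and $\theta=\|W\|$, then $\Lambda(w)=\theta^2\exp(\bar w^2/\theta^2)$.*

*(ii) If $w(x,y)=g(x)g(y)$ and $g_l=\int g^l$, then*

$$\Lambda(w)=\inf_{u>0}\ \sum_{l\ge0}\frac{g_{l+1}^2\,u^{l-1}}{l!}.$$

Part (i) covers latent-position cores on a circle or sphere. It also covers $K-1\ge2$ equal communities with internal probability $p$ and mutual probability $q'$, the design used in the simulations of Yuan et al. (2025). There,

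$$\bar w=\frac k\sigma\Big\{\frac{p+(K-2)q'}{K-1}-q\Big\},\qquad\theta=\max\Big\{|\bar w|,\ \frac{k\,|p-q'|}{(K-1)\sigma}\Big\}.$$

If $p>q'\ge q$, the threshold is $\bar w^2=1/\mathrm e$. If the communities avoid each other, so that $q'<q$, we can have $\theta>|\bar w|$, and (1.1) gives a new curve. For example, $\bar w^2=0.3$ and $\theta^2=0.7$ give $\Lambda\approx1.07$. This core can be extracted exactly, although (3.1) stays bounded at $z=1$ and the Kesten–Stigum condition fails.

Part (ii) describes a degree-corrected community. Keeping two terms of the series gives $\Lambda\ge\sqrt2\,|g_1g_3|$. Let $g=M\geq 1$ on a set of measure $M^{-2}$, and $g=1$ elsewhere. Then $\|W\|\le2$ while $\Lambda\ge\sqrt2M$. A few hubs can therefore put the threshold below the spectral one by an arbitrarily large factor.

## 5. Conclusion

We have identified one index that governs efficient community extraction for every bounded core kernel. Above one, a single algorithm succeeds without a model for the core. Below one, polynomials fail up to degree $ck^2/n$.

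The results are asymptotic, and we have not tried to reduce the factor $n^{o(1)}$ in the running time. They take $q$ as known and leave the boundary $\Lambda=1$ undecided. Cores of size $n^{1-o(1)}$ and backgrounds with heterogeneous degrees remain open.

## Supplementary Material

Section S1 develops tree expansions. Section S2 proves Theorem 3, and Section S3 proves Theorem 1 and Corollary 1. Sections S4 and S5 prove Theorem 2 and Proposition 1.

Write $\alpha=m^{-2}$. We treat all groups as having size $\alpha n$, since rounding contributes factors $1+O(m^2/n)$ that the error terms absorb. With probability $1-n^{-\omega(1)}$, each group has at most $2\alpha k$ core nodes. Let $\Phi$ be the kernel $w(x,y)w(x',y')$ acting on $L^2([0,1]^2)$.

### S1. Tree expansions

A rooted tree is determined by the multiset of subtrees at the children of its root. Expanding the exponential in (3.1) therefore gives, by induction,

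$$\rho_j(x,x')=\sum_{T:\ \mathrm{depth}(T)\le j}\frac{z^{|T|}\,t_T(x)\,t_T(x')}{\mathrm{aut}(T)}. \tag{S.1}$$

The series converges absolutely and uniformly, as is seen by replacing $w$ with $\|w\|_\infty$.

**Lemma 1.** *(i) The ratio $r_j(z)/z$ is nondecreasing in $z$.*

*(ii) If $r_j(z)\le1$, then $\iint\rho_j\le\mathrm e$ and $\|\log\rho_{j+1}\|_\infty\le\mathrm ez\|w\|_\infty^2$.*

*Proof.* (i) Insert (S.1) into $\mathrm{tr}\,(S_j/z)^{2l}$. The result is a power series in $z$. Each term is a positive multiple of a squared integral over a cycle with trees attached, so the trace is nondecreasing in $z$. Its $2l$th root tends to $r_j(z)/z$.

(ii) Put $\rho_{-1}=0$. By (S.1), both $\rho_j$ and $\log\rho_{j+1}-\log\rho_j=zW(\rho_j-\rho_{j-1})W$ are nonnegative combinations of kernels of the form $h(x)h(x')$. Their inner product is therefore nonnegative, and

$$\iint\rho_j\log\rho_j\le\iint\rho_j\log\rho_{j+1}=\langle\rho_j^{1/2},S_j\rho_j^{1/2}\rangle\le\iint\rho_j .$$

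Jensen's inequality gives $\log\iint\rho_j\le1$. The second bound follows from (3.1). ∎

**Lemma 2.** *If $\Lambda(w_{\mathcal C})>1$, there is a template $a$ such that $Q=\mu_a^*\mu_a$ has an eigenfunction $\phi$, supported on $\mathcal C$, with eigenvalue at least $\mathrm e^8$.*

*Proof.* Work first with the kernel $w_{\mathcal C}$ and $z=1$. Some $S_j$ is a compact operator of norm above one. By (S.1), for $h,h'\in L^2[0,1]$,

$$\big\langle\rho_j^{-1/2}(h\otimes h'),\ S_j^\ell\,\rho_j^{-1/2}(h\otimes h')\big\rangle=\sum_\tau\frac{\langle h,t_\tau h\rangle\langle h',t_\tau h'\rangle}{\mathrm{aut}(\tau)},$$

where $\tau$ runs over the chains of length $\ell$ whose trees have depth at most $j$.

Product functions have dense span. We can therefore choose unit $h,h'$ such that $\rho_j^{-1/2}(h\otimes h')$ is not orthogonal to an eigenfunction of $S_j$ whose eigenvalue exceeds one in modulus. The left side then diverges along even $\ell$. By the Cauchy–Schwarz inequality, for one of the two functions, say $h$, and some $\ell$, we have $\sum_\tau\langle h,t_\tau h\rangle^2/\mathrm{aut}(\tau)>\mathrm e^8$.

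Keep finitely many terms, take $a_\tau$ proportional to $\langle h,t_\tau h\rangle/\mathrm{aut}(\tau)$, and approximate by rationals. This gives a template with $\|\mu_a\|>\mathrm e^4$. For the full kernel $w$, every $t_\tau$ commutes with multiplication by $\mathbb I_{\mathcal C}$, and its restriction to $\mathcal C$ is the operator just considered. ∎

### S2. Proof of Theorem 3

Fix the template of Lemma 2, so that $L=O(J)$ and $\sum_\tau|b_\tau|\le C^J$. Write $\Xi=\Xi_U$, and let $P_{\rm c}$ be the coordinate projection onto the core nodes of $U$.

**Lemma 3.** *We have $\mathbb E\|F\|_{\rm F}^2\le Cn$ and $\mathbb E\|FP_{\rm c}\|_{\rm F}^2\le kn^{o(1)}$. Moreover,*

$$\mathbb E\|F\Xi\|_{\rm F}^2+\mathbb E\|F^\top\Xi\|_{\rm F}^2\le n^{o(1)},\qquad\mathbb E\|\Xi^*F\Xi-WQ^JW\|_{\rm F}^2\le n^{o(1)}/k .$$

*Proof.* Any $L+1$ or fewer nodes receive distinct colors with probability at least $\mathrm e^{-L-1}$. Hence $\mathbb E\omega=1$, $\mathbb E\omega^2\le2$ and $\omega\le\mathrm e^{L+1}$. Also $(n/|U|)^{L+1}\to1$.

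Each second moment is a sum over pairs of embedded chains. Consider the pairs that share a vertex, and group them by the shape of their union, which is a connected graph. Apply (2.2) to each edge of the union, separating the two terms when an edge is used twice. Each edge then becomes one of two kinds:

- a *noise edge*, of weight $1/n$;
- a *signal edge*, of weight at most $C/k$ in absolute value, which forces both of its ends into the core.

Factors from $P_{\rm c}$ or $\Xi$ also force their vertex into the core. There are at most $(CL)^{CL}=n^{o(1)}$ such patterns.

Suppose that a pattern has $v$ vertices, of which $v_1\ge1$ are forced, together with $e_1$ signal edges and $e_2$ noise edges. Let the signal edges divide the forced vertices into $c_1$ connected pieces. Then $e_1\ge v_1-c_1$, and connectedness gives $e_2\ge v-v_1+c_1-1$. Apart from the normalization $k^{-1/2}$ in each $\Xi$, the pattern contributes at most

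$$n^{o(1)}\,n^{v-v_1-e_2}\,k^{v_1-e_1}\le n^{o(1)}\,n^{1-c_1}k^{c_1}\le kn^{o(1)}. \tag{S.2}$$

This proves the bounds for $FP_{\rm c}$, $F\Xi$ and $F^\top\Xi$, where the two chains always share a root.

In $\|F\|_{\rm F}^2$, a pattern with no forced vertex consists of two chains with the same image and the same roots. These patterns contribute at most $\{2+o(1)\}\,n\sum_\tau b_\tau^2\,\mathrm{aut}(\tau)\le3n$. The other patterns contribute $kn^{o(1)}=o(n)$.

Finally, the kernel of $\Xi^*F\Xi$ at $(x,y)$ is $k^{-1}\sum_{i,j}w(x,x_i)F_{ij}w(x_j,y)$. By (2.2), its mean is

$$\sum_\tau b_\tau\{1+O(L^2/n)\}(Wt_\tau W)(x,y)=(WQ^JW)(x,y)+O(n^{-1+o(1)}).$$

Vertex-disjoint chains give independent terms. By (S.2), the variance is therefore at most $k^{-2}\cdot kn^{o(1)}$, uniformly in $(x,y)$. ∎

**Lemma 4.** *Condition on the labels and edges in $U$, and suppose that $U$ has at most $2k$ core nodes. For fixed $f,g\in\mathbb R^U$, the vector $\eta=G_sf-\alpha\,\Xi\Xi^*f$ satisfies*

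$$\mathbb E\langle g,\eta\rangle^2\le C|f|^2\Big(\frac{|g|^2}n+\frac{|\Xi^*g|^2}k+\frac{n^{-\varepsilon/2}|P_{\rm c}g|^2}{k}\Big)\le\frac{C|f|^2|g|^2}{k}.$$

*Proof.* The mean of $G_s$ is $\alpha\Xi\Xi^*$ with its diagonal removed. That diagonal is $O(1/k)$ and is supported on the core. The squared bias is thus at most $C|f|^2|P_{\rm c}g|^2/k^2$.

The variable $g^\top G_sf$ is a sum over $v\in V_s$ of the independent terms $X_v=\sum_{i\ne j}g_if_jY_{vi}Y_{vj}$. Given $x_v$, split each $Y_{vj}$ into its mean and a centered part. The constant, linear and quadratic parts of $X_v$ are orthogonal. Bounding each by the Cauchy–Schwarz inequality gives $\mathbb E(X_v^2\mid x_v)\le CN_v(f)N_v(g)$, where

$$N_v(g)=k^{-1}(\Xi^*g)(x_v)^2+\sum_jg_j^2\,\mathbb E(Y_{vj}^2\mid x_v).$$

For a background node, $N_v(f)N_v(g)=|f|^2|g|^2/n^2$. For a core node, $N_v(f)\le C|f|^2/k$, and the average of $N_v(g)$ over $x_v$ is at most

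$$|\Xi^*g|^2/k+|g|^2/n+C|P_{\rm c}g|^2/(k\sigma).$$

Summing over $v$ and using $\beta|V_s|\le k$ gives the first inequality. The second follows from $\|\Xi\|\le C$. ∎

*Proof of Theorem 3.* **Step 1: one iteration.** Let $\lambda_0\ge\mathrm e^8$ be the eigenvalue of $\phi$. Let $\mathcal H$ be the span of the eigenfunctions of $Q$ with eigenvalue at least $\lambda_0$, and let $d<\infty$ be its dimension. Since $\mathcal H$ lies in the range of $W$, its elements are bounded and $W$ is injective on it.

Put $\mathcal E=W\mathcal H$, $\psi=W\phi$ and $B=WQ^J\Pi_{\mathcal H}W$, where $\Pi$ denotes orthogonal projection. The operator $\alpha B$ is positive semidefinite with range $\mathcal E$. Its least eigenvalue $\gamma$ on $\mathcal E$ satisfies $\gamma\ge c\alpha\lambda_0^J\ge cm^6$. The gap in the spectrum of $Q$ below $\lambda_0$ gives $\alpha\|WQ^JW-B\|=o(\gamma)$.

By Lemma 3 and Markov's inequality, with probability $1-O(m^{-3})$,

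$$\|F\|_{\rm F}^2\le m^3n,\qquad\|FP_{\rm c}\|_{\rm F}^2\le kn^{\varepsilon/20},$$

$$\|F\Xi\|_{\rm F}+\|F^\top\Xi\|_{\rm F}\le n^{\varepsilon/40},\qquad\|\Xi^*F\Xi-WQ^JW\|\le1 .$$

On this event, Lemma 4 gives $\mathbb E|F\eta|^2\le Cm^3|f|^2$ and $\mathbb E|\Xi^*F\eta|^2\le Cn^{\varepsilon/20}|f|^2/k$.

Let $\mathcal X=\{(h(x_i)/\sqrt k)_{i\in U}:h\in\mathcal H\}$, with $h(*)=0$. Let $\mathcal Z$ be the span of the first $d$ columns of $Z$. After $s-1$ iterations, the image of $\mathcal X+\mathcal Z$ has dimension at most $2d$, and it is independent of $G_s$ given the data in $U$. Apply Markov's inequality to an orthonormal basis of this image. With probability $1-O(m^{-3})$, for every $s\le m$ and every $f$ in the image,

$$|F\eta|\le Cm^4|f|,\qquad|\Xi^*F\eta|\le n^{-\varepsilon/4}|f| .$$

Define

$$\pi(f)=\Pi_{\mathcal E}\,\Xi^*f,\qquad\nu(f)=|\Xi^*f-\pi(f)|+n^{-\varepsilon/20}|f| .$$

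The next iterate is $f'=FG_sf=\alpha F\Xi\,\Xi^*f+F\eta$. The preceding bounds give, for a deterministic sequence $\delta\to0$,

$$|\pi(f')-\alpha B\pi(f)|+\nu(f')\le\delta\gamma\,\{|\pi(f)|+\nu(f)\}.$$

For large $n$, this has two consequences:

- (a) If $\nu(f)\le|\pi(f)|$, then $|\pi(f')|\ge\gamma|\pi(f)|/2$ and $\nu(f')\le4\delta|\pi(f')|$.
- (b) If $\nu(f)>|\pi(f)|$, then $\nu(f')\le2\delta\gamma\,\nu(f)$.

**Step 2: the random start grows.** Let $\mathcal P=(FG_m)\cdots(FG_1)$. By Chebyshev's inequality, with probability $1-O(n^{-c})$, the vector $f\in\mathcal X$ built from any $h\in\mathcal H$ satisfies $|\Xi^*f-Wh|=o(|h|)$ and $|f|\le C|h|$. So $\mathcal X$ has dimension $d$, and (a) applies to its elements at every step. Hence $s_d(\mathcal P)\ge(\gamma/2)^m/n$.

The matrix $Z$ is independent of $\mathcal P$. Projecting its first $d$ columns onto the leading $d$ right singular vectors of $\mathcal P$ gives a $d\times d$ standard Gaussian matrix. With probability $1-O(1/n)$, that matrix has least singular value at least $1/n$, and $\|Z\|\le n$. Therefore

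$$|\mathcal Pf|\ge n^{-3}(\gamma/2)^m|f|\qquad\text{for all }f\in\mathcal Z. \tag{S.3}$$

**Step 3: alignment.** Suppose that case (b) held at all $m$ steps for some nonzero $f\in\mathcal Z$. Then

$$|\mathcal Pf|\le n^{\varepsilon/20}\,\nu(\mathcal Pf)\le n(2\delta\gamma)^m|f| .$$

This contradicts (S.3), because $(4\delta)^m=n^{-\omega(1)}$. So case (a) occurs at some step, and it persists afterwards.

It follows that $\nu\le4\delta|\pi|$ on the $d$-dimensional space $\mathcal P\mathcal Z$. The linear map $\pi$ is thus injective on this space and maps it onto $\mathcal E$. The element $f$ with $\pi(f)=\psi$ has $\nu(f)=o(1)$, which is the assertion. ∎

### S3. Proofs of Theorem 1 and Corollary 1

**Lemma 5.** *Let $f\in\mathbb R^D$ be a unit vector computed without the edges at a node $v\notin D$.*

*(i) If $v$ is a background node, it passes $f$ with conditional probability $n^{-\omega(1)}$.*

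*(ii) Under Assumption 1, if $|(\Xi_D^*f)(x_v)|\ge n^{-\varepsilon/10}$, then $v$ passes $f$ with conditional probability $1-n^{-\omega(1)}$.*

*Proof.* (i) The sum in (2.3) is centered and has variance at most $1/n$. Its terms are bounded by $\kappa/\sigma$. Bernstein's inequality gives the bound $2\exp(-cm^2)$ for each $\kappa$.

(ii) Take $\kappa$ within a factor two of $n^{\varepsilon/5}/\sqrt k$. Truncation changes the mean by at most $C/(k\kappa)$, so the truncated mean has modulus at least $n^{-\varepsilon/10}/(2\sqrt k)$. The right side of (2.3) is $O(m^2n^{-3\varepsilon/10}/\sqrt k)$. The variance is $O(n^{-\varepsilon/2}/k)$, and the terms are $O(n^{-3\varepsilon/10}/\sqrt k)$. Bernstein's inequality applies again. ∎

*Proof of Theorem 1.* **Running time and part (i).** Multiplying a vector by a submatrix of $Y$ costs $O(n+|E|)$ operations. For one chain and one coloring, the color-coding recursion over subtrees and sets of colors applies the corresponding term of $F$ with $C^L$ such products and entrywise operations. Admissible templates have $L\le2J^2$, and $b$ has at most $J^{2J}$ chains. All other repetition counts are polylogarithmic, which gives the running time.

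The vectors used to test $D_h$ are computed without any edge at $D_h$. Part (i) follows from Lemma 5(i) and a union bound over $n^{1+o(1)}$ tests.

**Part (ii).** Use the template of Theorem 3 and fix a shift. Define

$$\mathcal C_1=\{\psi\ne0\},\qquad\mathcal C_{h+1}=\Big\{x:\int_{\mathcal C_h}w(x,y)^2\,dy>0\Big\}.$$

The union of these sets has positive measure, lies in $\mathcal C$, and has no interaction with its complement. It therefore equals $\mathcal C$ up to a null set.

We claim that, for each fixed $h$, the expected number of nodes in $D_h\setminus R_h$ with label in $\mathcal C_h$ is $o(\alpha k)$. Every node lies in $D_h$ for exactly one shift, so the claim implies (ii).

For $h=1$, let $f$ be the vector in Theorem 3, and let $f_1,f_2,\dots$ be the output basis. Then

$$\max_l|(\Xi^*f_l)(x)|\ge|(\Xi^*f)(x)|\big/(n^{\varepsilon/20}\sqrt m).$$

This exceeds $n^{-\varepsilon/10}$ on all of $\mathcal C_1$ except a set of measure $o(1)$. The labels in $D_1$ are independent of these vectors, so Lemma 5(ii) proves the claim.

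Suppose that the claim holds for $h$, and write $R=R_h$. By (i), we may assume that $R$ consists of at most $2\alpha k$ core nodes. Given $R$ and its labels, the columns $y_u$ of $Y_{R,V_h'}$ are independent and identically distributed. By (2.2),

$$\|n\,\mathbb Ey_uy_u^\top-I-\Xi_R\Xi_R^*\|=O(1/\sigma+1/k).$$

With probability $1-n^{-\omega(1)}$, each $u$ has at most $C(kq+\sigma)$ neighbors in $R$. Hence $\mathbb E\max_u|y_u|^2\le C(\beta+1/\sigma)\le Cn^{-\varepsilon/2}$. The inequality of Rudelson (1999), combined with symmetrization, states that

$$\mathbb E\Big\|\sum_u(y_uy_u^\top-\mathbb Ey_uy_u^\top)\Big\|\le C\Big(\log n\cdot\mathbb E\max_u|y_u|^2\cdot\mathbb E\Big\|\sum_uy_uy_u^\top\Big\|\Big)^{1/2}.$$

It follows that, with probability $1-O(n^{-c})$,

$$\|\alpha^{-1}Y_{R,V_h'}Y_{V_h',R}-I-\Xi_R\Xi_R^*\|\le n^{-\varepsilon/8}.$$

Let $\Pi$ be the projection onto the new family. By (2.4), Weyl's inequality and the bound $\|\Xi_R\|_{\rm F}^2\le C\alpha$,

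$$\|(I-\Pi)\Xi_R\|^2\le s_{m+1}(\Xi_R)^2+O(m^{-4})=O(\alpha/m).$$

Let $P_l$ project onto the $l$ leading eigenfunctions of $W$, ordered by absolute eigenvalue. Then

$$\|(I-\Pi)\Xi_R\|_{\rm F}^2\le l\,\|(I-\Pi)\Xi_R\|^2+\|\Xi_{D_h}(I-P_l)\|_{\rm F}^2 . \tag{S.4}$$

The last term has mean $\alpha\|W(I-P_l)\|_{\rm F}^2$. Letting $n\to\infty$ and then $l\to\infty$ shows that the left side is $o_{\mathbb P}(\alpha)$.

Put $\zeta_x=(w(x,x_j)/\sqrt k)_{j\in R}$, so that $(\Xi_R^*f)(x)=\langle\zeta_x,f\rangle$. The left side of (S.4) equals $\int|(I-\Pi)\zeta_x|^2dx$. By the induction hypothesis and the law of large numbers, for each $x$,

$$|\zeta_x|^2\ge\alpha\Big\{\int_{\mathcal C_h}w(x,y)^2dy-o_{\mathbb P}(1)\Big\}.$$

Thus $|\Pi\zeta_x|^2\ge\alpha/m$ on all of $\mathcal C_{h+1}$ except a set of measure $o_{\mathbb P}(1)$. For such $x$, some vector $f$ in the new family has $|\langle\zeta_x,f\rangle|\ge m^{-2}$. Lemma 5(ii) completes the induction.

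**Part (iii).** Now $\psi$, $\Xi^*f$ and $\zeta_x$ are constant on blocks. Each $\mathcal C_h$ is a union of blocks, and finitely many of these sets cover $\mathcal C$. The last term in (S.4) vanishes when $l$ is the rank of $W$. The number of nodes of each block in each group concentrates exponentially.

Consequently, with probability $1-O(m^{-3})$, all the exceptional sets of labels above are empty. By Lemma 5(ii), $R_h$ then contains every node of $D_h$ with label in $\mathcal C_h$. A union bound over the $m^2$ shifts finishes the proof. ∎

*Proof of Corollary 1.* The first statement follows from parts (i) and (iii). On the core, the matrix $(w(x_i,x_j)/k)$ has rank at most $K-1$, and its rows from different communities are at distance at least $ck^{-1/2}$.

For independent edges, $\|A-\mathbb EA\|=O_{\mathbb P}(\sqrt{d_0})$ whenever $d_0\ge\log n$ bounds the number of nodes times the largest edge probability (Lei and Rinaldo, 2015, Theorem 5.2). Applied to the core, this shows that $Y$ differs there from the matrix above by $O_{\mathbb P}(\sqrt{kq+\sigma}/\sigma+1/k)=o_{\mathbb P}(1)$ in operator norm.

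The best rank-$(K-1)$ approximation is therefore within $o_{\mathbb P}(1)$ of that matrix in Frobenius norm. So is the matrix of fitted centers. All but $o_{\mathbb P}(k)$ fitted centers then lie within $ck^{-1/2}/3$ of the true row, which proves the claim. ∎

### S4. Proof of Theorem 2

**Step 1: reduction to connected graphs.** For a graph $H$ on the nodes, let $\chi_H=\prod_{ij\in H}\sqrt n\,Y_{ij}$. Those with $|H|\le D$ span the polynomials of degree at most $D$. Let $c_H=\mathbb E(\xi\chi_H)$, and define

$$\Psi=\sum_Hc_H\,\chi_H\prod_{v\in V(H)}\frac{\mathbb I\{x_v=*\}}{1-\beta}.$$

The sum is over connected graphs that contain node 1 and have at most $D$ edges, including the single vertex. This is the certificate of Sohn and Wein (2025), in a form that uses only the defining property of background nodes.

If all nodes of $V(H)$ are background, the variables $\sqrt nY_{ij}$ that touch $V(H)$ are independent and standardized, and are independent of everything else. Hence the term $H$ contributes to $\mathbb E(\Psi\chi_{H'})$ only if $H$ is the connected component of node 1 in $H'$. In that case it contributes $c_H\,\mathbb E\chi_{H'\setminus H}=\mathbb E(\xi\chi_{H'})$.

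Thus $\mathbb E(f\xi)=\mathbb E(f\Psi)$ for every $f$ of degree at most $D$. The same property makes the terms of $\Psi$ orthogonal, so

$$\frac{\{\mathbb E(f\xi)\}^2}{\mathbb Ef^2}\le\mathbb E\Psi^2=\sum_Hc_H^2\,(1-\beta)^{-|V(H)|}.$$

Since $H$ is connected and its root has a label in $\mathcal C$, we may replace $w$ by $w_{\mathcal C}$ from now on. Let $t_H$ be the integral of $\prod_{uv\in H}w(x_u,x_v)$ over all labels in $[0,1]$. Put $N=k^2/n$ and $g(H)=|H|-|V(H)|+1$. Then $c_H^2\le\beta^{2|V(H)|}N^{-|H|}t_H^2$. Each rooted shape has at most $n^{|V(H)|-1}/\mathrm{aut}(H)$ copies.

Since $\Lambda<1$, Lemma 1(i) provides $z>1$ with $\sup_jr_j(z)<1$. For large $n$ we have $(1-\beta)^{-1}\le z$, and so

$$\mathbb E\Psi^2\le\frac{\beta^2}{1-\beta}\sum_{g=0}^DN^{-g}\,\Sigma_g,\qquad\Sigma_g=\sum_{H:\ g(H)=g}\frac{z^{|H|}\,t_H^2}{\mathrm{aut}(H)}. \tag{S.5}$$

All terms are nonnegative. We may therefore let $\Sigma_g$ run over connected rooted multigraphs of any size, with loops allowed and automorphisms acting on half-edges.

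**Step 2: trees and paths.** By Lemma 1(ii), the $\rho_j$ are uniformly bounded above and away from zero. By (S.1) and the Cauchy–Schwarz inequality, the series over all rooted trees converges absolutely and boundedly to $\rho=\lim_j\rho_j$. In particular,

$$\Sigma_0=\iint\rho\le\mathrm e.$$

The operator $S=z\rho^{1/2}\Phi\rho^{1/2}$ is the Hilbert–Schmidt limit of the $S_j$, so $\|S\|<1$. For $\ell\ge2$ and $u,u'\in[0,1]^2$,

$$\{(z\Phi\rho)^{\ell-1}z\Phi\}(u,u')=z^2\big\langle\rho^{1/2}\Phi(u,\cdot),\ S^{\ell-2}\rho^{1/2}\Phi(\cdot,u')\big\rangle .$$

Hence $\Gamma=\sum_{\ell\ge1}(z\Phi\rho)^{\ell-1}z\Phi$ converges uniformly to a bounded kernel.

**Step 3: graphs with cycles.** Let $g\ge1$. Starting from $H$, repeatedly delete non-root leaves, and then suppress the non-root vertices of degree two. This leaves a multigraph $H_0$ with $g(H_0)=g$, in which all non-root degrees are at least three. If $H_0$ has $v$ non-root vertices, then it has $v+g$ edges, and $v\le2g$.

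Conversely, $H$ is obtained from $H_0$ by replacing edges with paths and attaching a rooted tree at every vertex. The isomorphism classes of $H$ are the orbits of these choices under the automorphisms of $H_0$. Moreover, $\mathrm{aut}(H)$ is the order of the stabilizer times the product of $\mathrm{aut}(T)$ over the attached trees.

Write $t_H^2$ as the integral of a product of factors $\Phi$. Summing first over the trees and then over the path lengths gives

$$\sum_{H\text{ reducing to }H_0}\frac{z^{|H|}t_H^2}{\mathrm{aut}(H)}=\frac1{\mathrm{aut}(H_0)}\int\prod_{i\in V(H_0)}\rho(u_i)\prod_{ij\in H_0}\Gamma(u_i,u_j)\,du\le\frac{C^g}{\mathrm{aut}(H_0)}.$$

Step 2 justifies both exchanges of sum and integral. The sum of $1/\mathrm{aut}$ over all rooted multigraphs with $v$ non-root vertices and $v+g$ edges equals

$$\frac{(v+1)^{2(v+g)}}{2^{v+g}\,(v+g)!\,v!}\le\mathrm e^{2(v+1)}(v+1)^g .$$

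Summing over $v\le2g$ gives $\Sigma_g\le(C_0g)^g$ for a constant $C_0$.

For $D\le N/(2C_0)$, the terms of (S.5) with $g\ge1$ sum to at most $\sum_{g\geq1}(C_0g/N)2^{1-g}=O(1/N)$. Hence $\mathbb E\Psi^2\le\{\mathrm e+o(1)\}\beta^2$, which is the first assertion. The second follows from

$$\mathbb E(f-\xi)^2=\mathbb E(f-\Psi)^2+\mathbb E\xi^2-\mathbb E\Psi^2,$$

since $\mathbb E\xi^2$ is $\beta$ times the measure of $\mathcal C$. ∎

### S5. Proof of Proposition 1

(i) Each $\rho_j$ is constant, with $\rho_{j+1}=\exp(z\bar w^2\rho_j)$ and $r_j=z\theta^2\rho_j$. Put $s=\bar w^2/\theta^2\le1$. Then $r_0=z\theta^2$ and $r_{j+1}=z\theta^2\mathrm e^{sr_j}$. This nondecreasing sequence stays at most one exactly when the recursion has a fixed point in $[0,1]$. That happens exactly when

$$z\theta^2\le\max_{0\le r\le1}r\mathrm e^{-sr}=\mathrm e^{-s}.$$

(ii) Let $h(u)=\sum_{l\ge0}g_{l+1}^2u^l/l!$. Then $\log\rho_j=u_j\,g\otimes g$, with $u_0=0$ and $u_{j+1}=zh(u_j)$. The operator $S_j$ has rank one, and $r_j=zh'(u_j)$.

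If $g_1=0$, then $u_j=0$ for all $j$, and $\Lambda=h'(0)=\inf_{u>0}h(u)/u$. Now let $g_1\ne0$. If $u=zh(u)$ has a root, then $u_j$ increases to the least root, where convexity gives $zh'\le1$. If it has no root, then $u_j$ and $r_j$ diverge. A root exists exactly when $z\le\max_{u>0}u/h(u)$. ∎
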